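# A Short Proof of Asymptotic Normality for Concave Local Likelihood in Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Cai, Fan and Li (2000) on the asymptotic normality of the local linear maximum likelihood estimator in varying-coefficient models with a concave log-likelihood. The likelihood equations are written exactly as weighted least-squares equations. This identity yields the existence, rate, bias and limit law of the estimator, and also covers its one-step version. We assume the six conditions listed by those authors, together with a uniform integrability condition that replaces moment bounds used tacitly in their proof. The added condition is automatic for bounded covariates, for Gaussian, logistic and probit regression, and for every canonical link when the bandwidth satisfies $nh^7=O(1)$. Two examples show that the theorem is false if the condition is simply omitted.

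**Key Words:** Asymptotic normality; Generalized linear models; Local polynomial fitting; One-step estimator; Weighted least squares.

## 1 Introduction

The asymptotic theory of local least squares is easy because the estimator has a closed form. One needs a law of large numbers for the design matrix and a central limit theorem for the noise. In generalized linear models the closed form is lost, and the usual proofs add separate machinery to locate the estimator. We show that very little of it is needed for the varying-coefficient model of Hastie and Tibshirani (1993),

$$\eta(u,\mathbf x)=g\{m(u,\mathbf x)\}=\mathbf x^T\mathbf a(u).\tag{1.1}$$

Here $m(u,\mathbf x)=E(Y\mid U=u,\mathbf X=\mathbf x)$, the link $g$ is known, and $\mathbf a(\cdot)$ is a vector of $p$ unknown functions.

Cai, Fan and Li (2000), henceforth CFL, derived the limit law of the local linear maximum likelihood estimator (MLE) in this model. Like Fan, Heckman and Wand (1995), they used a quadratic approximation lemma (Fan and Gijbels 1996). That lemma rests on the convexity arguments of Pollard (1991) and Hjort and Pollard (1993). Kristensen and Lee (2019) treated local likelihood for time series by first proving consistency and then expanding the score. For general smooth M-estimators, Kuchibhotla (2018) located the estimator by Banach's fixed point theorem.

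Our proof applies the mean value theorem once to each term of the score, between the fitted predictor and the *true* predictor of that observation. The likelihood equations then become normal equations with positive weights. A one-line inequality shows that they have a solution in a small ball, where the weights are nearly known. The theorem is read off as in least squares.

The individual devices have precedents. The closest work is Kristensen and Lee (2019, equation (6)), who also center the score at the true coefficient function. Mean-value forms of the score are standard for generalized linear models; see Fahrmeir and Kaufmann (1985) and Chen, Hu and Ying (1999). Locating a root through the inner product of the score with the parameter goes back at least to Aitchison and Silvey (1958); see also Ortega and Rheinboldt (1970) and Portnoy (1984). Our contribution is to make one identity do all of these jobs, so that no convexity lemma, consistency theorem, fixed point theorem or third derivative is needed.

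The hypotheses require a comment. In the manuscript version of CFL, to which our references apply, Theorem 1 invokes seven conditions but only six are listed. Under those six alone the theorem is false, even for $h=n^{-1/5}$. We therefore supply a seventh, a uniform integrability condition. It follows from the moment bounds taken for granted in the original proof, once these are made explicit. It adds nothing to the first six for bounded covariates, for Gaussian, logistic and probit regression, or for canonical links with $nh^7=O(1)$.

In §2 we define the estimators, state the results and compare the proofs. The two counterexamples are in §3. The conditions and all remaining proofs are in the Appendix.

## 2 Estimation Procedures

Let $\{(U_i,\mathbf X_i,Y_i)\}_{i=1}^n$ be a random sample, where $U$ is scalar with density $f_U$. Given the covariates, $Y$ follows a one-parameter exponential family. At mean $v$, this family has log-likelihood $\ell(v,y)$, natural parameter $g_0(v)$ and variance $V(v)=1/g_0'(v)$. Any dispersion constant is absorbed in $g_0$, and we call $g$ canonical if it is a constant multiple of $g_0$. Put

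$$q_j(s,y)=(\partial^j/\partial s^j)\,\ell\{g^{-1}(s),y\}.$$

As in CFL, $q_2$ is continuous and the kernel $K$ is a bounded probability density.

### 2.1 Local MLE

Fix a point $u_0$ and let $K_h(\cdot)=K(\cdot/h)/h$. The local MLE $\widehat{\boldsymbol\beta}_{\rm MLE}=(\widehat{\mathbf a}^T,\widehat{\mathbf b}^T)^T$ maximizes

$$\ell_n(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\ell\Big[g^{-1}\big\{\mathbf X_i^T\mathbf a+(U_i-u_0)\mathbf X_i^T\mathbf b\big\},Y_i\Big]K_h(U_i-u_0)\tag{2.1}$$

over $\boldsymbol\beta=(\mathbf a^T,\mathbf b^T)^T\in\mathbb R^{2p}$. Its target is $\boldsymbol\beta(u_0)=(\mathbf a(u_0)^T,\mathbf a'(u_0)^T)^T$.

### 2.2 One-step local MLE

Following Bickel (1975), CFL also considered a single Newton step from an initial estimator $\widehat{\boldsymbol\beta}_0$:

$$\widehat{\boldsymbol\beta}_{\rm OS}=\widehat{\boldsymbol\beta}_0-\{\ell_n''(\widehat{\boldsymbol\beta}_0)\}^{-1}\ell_n'(\widehat{\boldsymbol\beta}_0).\tag{2.2}$$

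### 2.3 Sampling properties

Write $\mu_k=\int v^kK(v)\,dv$, $\nu_k=\int v^kK^2(v)\,dv$, $\mathbf H={\rm diag}(1,h)\otimes\mathbf I_p$ and $r_n=h^2+(nh)^{-1/2}$. With $g_1=g_0'/g'$, let

$$\rho(u,\mathbf x)=g_1^2\{m(u,\mathbf x)\}V\{m(u,\mathbf x)\},\qquad \Gamma(u)=E\{\rho(U,\mathbf X)\mathbf X\mathbf X^T\mid U=u\},\tag{2.3}$$

$$\Delta=f_U(u_0)\begin{pmatrix}1&\mu_1\\ \mu_1&\mu_2\end{pmatrix}\otimes\Gamma(u_0),\qquad \Lambda=f_U(u_0)\begin{pmatrix}\nu_0&\nu_1\\ \nu_1&\nu_2\end{pmatrix}\otimes\Gamma(u_0).\tag{2.4}$$

**Theorem 1.** Let $h\to0$ and $nh\to\infty$, and assume Conditions (1)–(7) of the Appendix. With probability tending to one, (2.1) has a unique maximizer, and

$$\sqrt{nh}\left[\mathbf H\{\widehat{\boldsymbol\beta}_{\rm MLE}-\boldsymbol\beta(u_0)\}-\frac{h^2}{2(\mu_2-\mu_1^2)}\begin{pmatrix}(\mu_2^2-\mu_1\mu_3)\,\mathbf a''(u_0)\\(\mu_3-\mu_1\mu_2)\,\mathbf a''(u_0)\end{pmatrix}+o_p(h^2)\right]\xrightarrow{\mathcal D}N(0,\Delta^{-1}\Lambda\Delta^{-1}).\tag{2.5}$$

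For a symmetric kernel, in particular,

$$\sqrt{nh}\left[\widehat{\mathbf a}-\mathbf a(u_0)-\frac{h^2\mu_2}{2}\mathbf a''(u_0)+o_p(h^2)\right]\xrightarrow{\mathcal D}N\big(0,\ \nu_0\Gamma^{-1}(u_0)/f_U(u_0)\big).\tag{2.6}$$

**Theorem 2.** Keep the assumptions of Theorem 1, and let $\mathbf H\{\widehat{\boldsymbol\beta}_0-\boldsymbol\beta(u_0)\}=O_p(r_n)$. Then $\mathbf H(\widehat{\boldsymbol\beta}_{\rm OS}-\widehat{\boldsymbol\beta}_{\rm MLE})=o_p(r_n)$, and (2.5) holds for $\widehat{\boldsymbol\beta}_{\rm OS}$. So does (2.6) when $K$ is symmetric.

Conditions (1)–(6) are those of CFL. The next result relates Condition (7) to them and is not used in proving the theorems. From now on $\eta=\eta(U,\mathbf X)$.

**Proposition 1.** Let $h\to0$ and $nh\to\infty$, and assume Conditions (1)–(6). Then Condition (7) holds in each of the following cases.

(i) $\mathbf X$ is bounded.

(ii) $q_2(s,y)$ is bounded over all $s$ and all possible responses $y$, as in Gaussian, logistic and probit regression.

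(iii) The link is canonical and $nh^7=O(1)$.

(iv) $q_3$ exists and, for every $C>0$,

$$E\Big[K_h(U-u_0)\Big\{|q_1(\eta,Y)|^3|\mathbf X|^3+q_2^2(\eta,Y)|\mathbf X|^4+|\mathbf X|^3\sup_{|s-\eta|\le Cr_n|\mathbf X|}|q_3(s,Y)|\Big\}\Big]=O(1).$$

The three terms in (iv) are explicit versions of the bounds that CFL use for Lyapounov's condition, for the variance of the Hessian, and in their (A.8). The supremum covers the unspecified intermediate points of their expansions.

Their argument also needs the normalized score to be stochastically bounded, which means $nh^5=O(1)$ when $\mathbf a''(u_0)\ne0$. Theorem 1 has no such requirement. For canonical links, case (iii) covers that whole range of bandwidths with no added assumption.

### 2.4 Comparison of proofs

Each approach mentioned in §1 needs a law of large numbers, a central limit theorem and some control of the curvature near the true predictor. Here these are Lemmas 1 and 2. Table 1 lists what is needed in addition.

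**Table 1.** Additional steps in each approach

| Approach | Locating the estimator | Expansions |
|---|---|---|
| Convexity (CFL; Hjort and Pollard) | A pointwise-to-uniform lemma for convex processes, then a lemma comparing maximizers | The likelihood, then the mean and variance of the score at the approximate predictor |
| Consistency first (Kristensen and Lee) | A consistency theorem, from a uniform law of large numbers on a compact set | The score about the Taylor coefficients, then a second expansion for the bias |
| Fixed point (Kuchibhotla) | Banach's theorem | The score about a target, with the smoothing bias left to be derived |
| This paper | The inequality (A.6) | The identity (A.4) |

The other approaches reach further, to nonsmooth or nonconcave criteria. The saving here comes from using smoothness and concavity together, and CFL assume both.

## 3 Counterexamples

Both examples satisfy Conditions (1)–(6). They show that neither assumption in Proposition 1(iii) can be deleted. In both, $u_0=0$, and $f_U$ and $K$ are the uniform density on $[-1,1]$.

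### 3.1 Binary regression

**Example 1.** *With a noncanonical link, (2.6) can fail for $h=n^{-1/5}$.*

Start from $\psi(s)=s^2/2$, and keep $\psi(0)=\psi'(0)=0$ throughout. For $k=1,2,\ldots$ in turn, add to $\psi''$ a smooth nonnegative bump of mass $m_k=k^2e^{\psi(k)+1}$, supported in $(k-1/m_k,k)$. This raises $\psi'(k)$ by $m_k$ and $\psi(k)$ by at most one. The final $\psi$ is smooth and strictly convex, with $\psi(s)\ge s^2/2$ and $\psi'(k)e^{-\psi(k)}\ge k^2$.

Let $F$ be the distribution function with density $\gamma e^{-\psi}$, so that $\gamma\ge(2\pi)^{-1/2}>1/3$. Let $Y$ be Bernoulli with link $g=F^{-1}$. Since

$$F'(s)=\int_s^\infty\psi'F'=-\int_{-\infty}^s\psi'F',$$

we have $F'>\psi'(1-F)$ and $F'>-\psi'F$. These inequalities say that $q_2(s,0)<0$ and $q_2(s,1)<0$. The first also shows that the information $\iota=F'^2/\{F(1-F)\}$ satisfies $\iota(k)\ge F'(k)\psi'(k)\ge k^2/3$.

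Take $p=1$ and $a(u)\equiv1$. Given $U=u\ne0$, put $k=\lceil e^{1/|u|}\rceil$. Let $X=k$ with probability $1/\{k^2\iota(k)\}\le3k^{-4}$, and let $X=1$ otherwise. As $u\to0$,

$$\Gamma(u)\to\iota(1)+1,\qquad E(|X|^3\mid U=u)\to1.$$

With these continuous versions of the conditional expectations, Conditions (1)–(6) hold.

The probability that some observation has $|U_i|\le h$ and $X_i\neq1$ is at most $3ne^{-4/h}\to0$. Hence $\widehat a$ has the same limit law as in the model with $X\equiv1$. By Theorem 1 and Proposition 1(i), that law has variance $\nu_0/\{f_U(0)\iota(1)\}$. This contradicts (2.6), which has $\iota(1)+1$ in place of $\iota(1)$.

### 3.2 Poisson regression

**Example 2.** *With the canonical link, (2.5) can fail for $h=n^{-\alpha}$ whenever $0<\alpha<1/7$.*

Choose $\tau>0$ so small that

$$\delta=1-\alpha(1+\tau)-(3+\tau)(2\alpha+\tau)>0.$$

Let $U,S,W$ be independent, with $P(S\le v)=v^\tau$ on $[0,1]$ and $P(W>x)=x^{-3-\tau}$ for $x\ge1$. Put

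$$\mathbf X=W(1,2S,S^2)^T,\qquad \mathbf a(u)=(-u^2,u,-1)^T,$$

and let $Y$ be Poisson with mean $e^\eta$. Then $\eta=-W(U-S)^2\le0$, $E|\mathbf X|^3<\infty$, and $1,S,S^2$ are linearly independent. Thus Conditions (1)–(6) hold.

Suppose that a sequence of maximizers satisfies (2.5). Since $nh^5\to\infty$ and $\mu_2=1/3$, the fitted predictors are

$$s_i=\mathbf X_i^T(\widehat{\mathbf a}+U_i\widehat{\mathbf b})=W_i\{U_i^2-(U_i-S_i)^2-h^2/3+o_p(h^2)\},$$

uniformly over the observations with $|U_i|\le h$.

The number of observations with $U_i,S_i\in[3h/4,h]$ and $W_i>n^\tau/h^2$ is binomial with mean of order $n^\delta$. For each of them the expression in braces is at least $h^2/6+o_p(h^2)$. So with probability tending to one, $s^*=\max_{|U_i|\le h}s_i\ge n^\tau/7$. Also $\sum_iY_i\le n^2$ with probability tending to one, because $EY\le1$.

On these events and for large $n$, the value of $2nh\,\ell_n$ at the maximizer is, apart from terms free of $\boldsymbol\beta$,

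$$\sum_{|U_i|\le h}(Y_is_i-e^{s_i})\le n^2s^*-e^{s^*}<-n.$$

At $\boldsymbol\beta=0$ the same sum is at least $-n$, which is a contradiction.

## Appendix: Proofs

Write $N=nh$, $t=(U-u_0)/h$ and $\mathbf Z=(\mathbf X^T,t\mathbf X^T)^T$. For a function $\varphi$ of one observation, denote the local average and its expectation by

$$\mathbb P_n\varphi=\frac1n\sum_{i=1}^nK_h(U_i-u_0)\,\varphi(U_i,\mathbf X_i,Y_i),\qquad \mathbb E_n\varphi=E\{K_h(U-u_0)\varphi\}.$$

Only observations in the *window* $\{K(t)>0\}$ matter. Throughout, $n$ is large and $c$ is a constant that may change from line to line.

Put $\varepsilon=q_1(\eta,Y)$ and $w=-q_2(\eta,Y)$. Since $q_1(s,y)=\{y-g^{-1}(s)\}\,g_1\{g^{-1}(s)\}$, both $q_1$ and $q_2$ are affine in $y$, and

$$E(\varepsilon\mid U,\mathbf X)=0,\qquad E(\varepsilon^2\mid U,\mathbf X)=E(w\mid U,\mathbf X)=\rho(U,\mathbf X).\tag{A.1}$$

**Conditions:**

(1) $q_2(s,y)<0$ for all real $s$ and all possible responses $y$.

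(2) $f_U(u)$, $\Gamma(u)$, $V\{m(u,\mathbf x)\}$, $V'\{m(u,\mathbf x)\}$ and $g'''\{m(u,\mathbf x)\}$ are continuous in $u$ at $u_0$. Also $f_U(u_0)>0$, and $\Gamma(u_0)$ is positive definite.

(3) The support of $K$ is bounded.

(4) $\mathbf a$ is twice continuously differentiable near $u_0$.

(5) $u\mapsto E(|\mathbf X|^3\mid U=u)$ is continuous at $u_0$.

(6) For $u$ near $u_0$, $E(Y^4\mid U=u,\mathbf X=\mathbf x)$ is bounded.

(7) For each $C>0$, $\ \lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E_n\{M_nI(M_n>L)\}=0$, where

$$M_n=|\mathbf X|^2\Big\{\varepsilon^2+\sup_{s\in\mathcal I_n(C)}|q_2(s,Y)|\Big\},\qquad \mathcal I_n(C)=\big\{s:|s-\eta|\le Cr_n\min(|\mathbf X|,N^{1/3})\big\}.$$

The first lemma contains the two limits familiar from local least squares.

**Lemma 1.** Under the assumptions of Theorem 1:

(a) $\mathbb P_n(w\,t^k\mathbf X\mathbf X^T)=\mu_kf_U(u_0)\Gamma(u_0)+o_p(1)$ for $k=0,1,2,3$;

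(b) $\boldsymbol\xi=\mathbb P_n(\varepsilon\mathbf Z)$ satisfies $\sqrt N\,\boldsymbol\xi\xrightarrow{\mathcal D}N(0,\Lambda)$.

**Proof:** (a) By (A.1), the mean is $\int v^kK(v)(f_U\Gamma)(u_0+hv)\,dv$, which has the stated limit. Split each summand according to whether $w|\mathbf X|^2\le L$. The entries of the bounded part of the average have variance at most $cL^2/N$. The other part has expected norm at most $c\,\mathbb E_n\{M_nI(M_n>L)\}$. Let $n\to\infty$ and then $L\to\infty$.

(b) The vector $\sqrt N\boldsymbol\xi$ is a sum of $n$ independent copies of $\boldsymbol\zeta=N^{-1/2}K(t)\varepsilon\mathbf Z$. By (A.1), it has mean zero and covariance

$$\int K^2(v)\begin{pmatrix}1&v\\v&v^2\end{pmatrix}\otimes(f_U\Gamma)(u_0+hv)\,dv\to\Lambda.$$

For each $\delta>0$, Condition (7) gives

$$nE\{|\boldsymbol\zeta|^2I(|\boldsymbol\zeta|>\delta)\}\le c\,\mathbb E_n\{M_nI(M_n>\delta^2N/c)\}\to0.$$

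This is Lindeberg's condition, so the central limit theorem applies. □

The second lemma says that the weights change little near the true predictor.

**Lemma 2.** Under the assumptions of Theorem 1, for any nonnegative random $R=O_p(r_n)$,

$$\mathbb P_n\Big\{|\mathbf X|^2\sup_{|s-\eta|\le R|\mathbf X|}|q_2(s,Y)-q_2(\eta,Y)|\Big\}=o_p(1).\tag{A.2}$$

**Proof:** Let $C\ge1$. By Condition (5) and Markov's inequality, the probability that some $|\mathbf X_i|$ in the window exceeds $CN^{1/3}$ is at most $c/C^3$. If none does and $R\le Cr_n$, then each interval in (A.2) lies in the corresponding $\mathcal I_n(C^2)$.

Since $C$ can be taken large, it suffices to show for fixed $C$ that $\mathbb E_nG_n\to0$, where

$$G_n=|\mathbf X|^2\sup_{s\in\mathcal I_n(C^2)}|q_2(s,Y)-q_2(\eta,Y)|.$$

Define $M_n$ with the constant $C^2$. Then $G_n\le2M_n$, so

$$G_n\le G_nI(|\mathbf X|+|Y|\le L)+2L\,I(|\mathbf X|+|Y|>L)+2M_nI(M_n>L).$$

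The first term tends to zero uniformly on the window, because $q_2$ is uniformly continuous on compact sets. The second has $\mathbb E_n$-value at most $c/L^2$, by Conditions (5) and (6). Condition (7) controls the third. Let $n\to\infty$ and then $L\to\infty$. □

**Proof of Theorem 1:** Put $\boldsymbol\theta=\mathbf H\{\boldsymbol\beta-\boldsymbol\beta(u_0)\}$, and write $Q(\boldsymbol\theta)$ for (2.1) in this coordinate.

*Step 1: the normal equations.* The fitted predictor in (2.1) is

$$s(\boldsymbol\theta)=\eta+\mathbf Z^T\boldsymbol\theta-h^2\mathbf X^T\mathbf d,\qquad \mathbf d=\frac{\mathbf a(u_0+ht)-\mathbf a(u_0)-ht\,\mathbf a'(u_0)}{h^2}.\tag{A.3}$$

By Conditions (3) and (4), $\mathbf d=t^2\mathbf a''(u_0)/2+o(1)$ uniformly on the window.

Let $w_{\boldsymbol\theta}$ be the average of $-q_2(\cdot,Y)$ between $\eta$ and $s(\boldsymbol\theta)$, taken to be $w$ if these points coincide. Then $q_1\{s(\boldsymbol\theta),Y\}=\varepsilon-w_{\boldsymbol\theta}\{s(\boldsymbol\theta)-\eta\}$. Multiplying by $\mathbf Z$ and averaging gives the exact identity

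$$Q'(\boldsymbol\theta)=\boldsymbol\xi+h^2\mathbf B_{\boldsymbol\theta}-\mathbf A_{\boldsymbol\theta}\boldsymbol\theta,\qquad \mathbf A_{\boldsymbol\theta}=\mathbb P_n(w_{\boldsymbol\theta}\mathbf Z\mathbf Z^T),\quad \mathbf B_{\boldsymbol\theta}=\mathbb P_n(w_{\boldsymbol\theta}\mathbf Z\mathbf X^T\mathbf d).\tag{A.4}$$

If $|\boldsymbol\theta|\le R=O_p(r_n)$, then $|s(\boldsymbol\theta)-\eta|\le c(R+h^2)|\mathbf X|$. By Lemma 2, replacing $w_{\boldsymbol\theta}$ by $w$ changes $\mathbf A_{\boldsymbol\theta}$ and $\mathbf B_{\boldsymbol\theta}$ by $o_p(1)$, uniformly on this ball. Lemma 1(a) then gives, with the same uniformity,

$$\mathbf A_{\boldsymbol\theta}=\Delta+o_p(1),\qquad \mathbf B_{\boldsymbol\theta}=\mathbf B+o_p(1),\qquad \mathbf B=\frac{f_U(u_0)}2\begin{pmatrix}\mu_2\\ \mu_3\end{pmatrix}\otimes\{\Gamma(u_0)\mathbf a''(u_0)\}.\tag{A.5}$$

*Step 2: the equations have a solution.* Let $2\kappa$ be the smallest eigenvalue of $\Delta$. It is positive by Condition (2) and because $\mu_2>\mu_1^2$. Take

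$$R=2\kappa^{-1}\{|\boldsymbol\xi|+h^2(|\mathbf B|+1)\},$$

which is $O_p(r_n)$ by Lemma 1(b). By (A.5), with probability tending to one, $\mathbf A_{\boldsymbol\theta}\ge\kappa\mathbf I$ and $|\mathbf B_{\boldsymbol\theta}|\le|\mathbf B|+1$ throughout the ball $|\boldsymbol\theta|\le R$. We work on this event.

Let $\widehat{\boldsymbol\theta}$ maximize $Q$ over the closed ball. Moving toward the origin cannot increase $Q$, so $\widehat{\boldsymbol\theta}^TQ'(\widehat{\boldsymbol\theta})\ge0$. By (A.4),

$$\kappa|\widehat{\boldsymbol\theta}|^2\le\widehat{\boldsymbol\theta}^T\mathbf A_{\widehat{\boldsymbol\theta}}\widehat{\boldsymbol\theta}\le\widehat{\boldsymbol\theta}^T(\boldsymbol\xi+h^2\mathbf B_{\widehat{\boldsymbol\theta}})\le\kappa|\widehat{\boldsymbol\theta}|R/2.\tag{A.6}$$

Thus $\widehat{\boldsymbol\theta}$ is an interior point, and $Q'(\widehat{\boldsymbol\theta})=0$. Since $\mathbf A_{\widehat{\boldsymbol\theta}}$ is nonsingular, the $\mathbf Z_i$ in the window span $\mathbb R^{2p}$. Condition (1) then makes $Q$ strictly concave, so $\widehat{\boldsymbol\theta}$ is its unique global maximizer.

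*Step 3: the limit law.* Solving (A.4) and using (A.5),

$$\widehat{\boldsymbol\theta}=\mathbf A_{\widehat{\boldsymbol\theta}}^{-1}(\boldsymbol\xi+h^2\mathbf B_{\widehat{\boldsymbol\theta}})=\{\Delta^{-1}+o_p(1)\}\boldsymbol\xi+h^2\Delta^{-1}\mathbf B+o_p(h^2).\tag{A.7}$$

Here

$$\Delta^{-1}\mathbf B=\frac12\left\{\begin{pmatrix}1&\mu_1\\ \mu_1&\mu_2\end{pmatrix}^{-1}\begin{pmatrix}\mu_2\\ \mu_3\end{pmatrix}\right\}\otimes\mathbf a''(u_0),$$

so $h^2\Delta^{-1}\mathbf B$ is the bias in (2.5). Lemma 1(b) and Slutsky's theorem now give (2.5). For symmetric $K$ we have $\mu_1=\mu_3=\nu_1=0$, and the first $p$ coordinates give (2.6). □

**Proof of Theorem 2:** Let $\boldsymbol\theta_0=O_p(r_n)$ and $\boldsymbol\theta_1$ be the initial and one-step estimators in the coordinate $\boldsymbol\theta$. The matrix $\mathbf J=-Q''(\boldsymbol\theta_0)$ is $\mathbf A_{\boldsymbol\theta_0}$ with $-q_2\{s(\boldsymbol\theta_0),Y\}$ in place of $w_{\boldsymbol\theta_0}$. Hence $\mathbf J=\Delta+o_p(1)$ by Lemmas 1 and 2.

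A Newton step commutes with affine changes of coordinates. Therefore, by (A.4), (A.5) and (A.7),

$$\boldsymbol\theta_1=\mathbf J^{-1}(\boldsymbol\xi+h^2\mathbf B_{\boldsymbol\theta_0})+(\mathbf I-\mathbf J^{-1}\mathbf A_{\boldsymbol\theta_0})\boldsymbol\theta_0=\widehat{\boldsymbol\theta}+o_p(r_n).$$

The remainder is $o_p(h^2)+o_p(N^{-1/2})$, so it does not affect (2.5) or (2.6). □

**Proof of Proposition 1:** In cases (i)–(iii) we show that, on the window,

$$E\Big\{|\varepsilon|^3+\sup_{s\in\mathcal I_n(C)}|q_2(s,Y)|^{3/2}\ \Big|\ U,\mathbf X\Big\}\le c.\tag{A.8}$$

Condition (5) then gives $\mathbb E_nM_n^{3/2}=O(1)$, which implies Condition (7).

(i) All the points $s$ involved lie in a fixed compact set, on which $|q_1(s,y)|+|q_2(s,y)|\le c(1+|y|)$. Condition (6) gives (A.8).

(ii) Let $|q_2|\le c$. The likelihood ratio of $\eta\pm1$ to $\eta$ has conditional mean one and is at least $e^{\pm\varepsilon-c/2}$. Hence $E(e^{|\varepsilon|}\mid U,\mathbf X)\le2e^{c/2}$, and (A.8) follows. As for the models named, $-q_2$ is constant in the Gaussian case and at most $1/4$ in the logistic case. In the probit case it is one minus the variance of a truncated standard normal variable, and lies in $(0,1)$.

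(iii) After rescaling $\mathbf a$, assume $g=g_0$. Then $\varepsilon=Y-m$, which is covered by Condition (6). Let $E_s$ denote expectation at the natural parameter $s$, so that

$$|q_2(s,y)|={\rm Var}_s(Y)\le E_sY_+^2+E_sY_-^2.$$

By Condition (6), $\eta$ lies in $\mathcal S=\{s:E_sY^4\le c_0\}$ for some $c_0$. The radius of $\mathcal I_n(C)$ is at most $C\{(nh^7)^{1/3}+N^{-1/6}\}\le c$.

The family is defined for all real $s$ by Condition (1), so $E_sY_+^2$ is finite. It is nondecreasing in $s$, since its derivative is ${\rm Cov}_s(Y_+^2,Y)\ge0$. If $\mathcal S$ is bounded above, then $E_sY_+^2$ is bounded for $s\le\sup\mathcal S+c$. Otherwise it is at most $c_0^{1/2}$ for all $s$. The symmetric argument applies to $Y_-$, and (A.8) follows.

(iv) By the mean value theorem, $M_n\le D+D_n$, where

$$D=|\mathbf X|^2(\varepsilon^2+w),\qquad D_n=Cr_n|\mathbf X|^3\sup_{|s-\eta|\le Cr_n|\mathbf X|}|q_3(s,Y)|.$$

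The hypothesis gives $\mathbb E_nD^{3/2}=O(1)$ and $\mathbb E_nD_n=O(r_n)$. Condition (7) follows from $M_nI(M_n>L)\le2D\,I(D>L/2)+2D_n$. □
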